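\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\op}{\widetilde{o}_{\P}}
\newcommand{\bbar}{\overline{\bs\beta}}
\newcommand{\btil}{\widetilde{\bs\beta}}
\newcommand{\cd}{\overset{d}{\longrightarrow}}
\newcommand{\cp}{\overset{\P}{\longrightarrow}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Si}{Si}

\newtheorem{theorem}{Theorem}
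\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Least-Squares Leaves of Any Size: Gaussian and Cauchy Limits for the Conditional Linear Random Forest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masini and Medeiros (2025) estimate the model $\E[Y|\bs X,\bs Z]=\bs X^\T\bs\beta(\bs Z)$ with a random forest that runs least squares in each leaf and averages the fits. Their central limit theorem requires the leaf size $k$ to grow polynomially. We remove this requirement. Once the trees whose leaf has no residual degree of freedom are left out, the forest with continuous regressors is asymptotically normal for every leaf size, bounded or growing, although its trees can have infinite variance. An eigenvalue check gives the same conclusion for general regressors. With $n$ observations and subsamples of size $s$, the variance is $s/(nk)$ up to logarithms, and a sandwich formula estimates it consistently from slightly more than $n/s$ trees. We then find the limit law of the unmodified forest at every leaf size. It is the convolution of a Gaussian and a Cauchy law, which yields a necessary and sufficient condition for asymptotic normality. The limit is Gaussian if $k\ge(\frac12+\delta)\log_2(n/s)$ and Cauchy if $k\le(\frac14-\delta)\log(n/s)$. Finally, we prove a central limit theorem in which the number of regressors may be proportional to $k$. The splits may depend on the responses throughout.

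\medskip
\noindent\textbf{Keywords}: random forests; heterogeneous partial effects; leaf size; heavy tails.
\end{abstract}

\section{Introduction}

Applied researchers often want to know how the effect of a few variables on an outcome changes with the characteristics of the units under study. A linear model whose coefficients are functions of those characteristics is a convenient way to ask this question, and random forests \citep{Breiman} are a convenient way to decide which units are alike. \citet{MM} combine the two. They grow honest trees on the characteristics, fit ordinary least squares (OLS) in the leaf that contains the test point, and average over trees.

This paper determines how large the leaves must be for that procedure to support inference. For the estimator as proposed, the threshold is logarithmic, and below it the limit law is Cauchy. After a one-line change to the averaging step there is no threshold at all.

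\subsection{Motivation}

The main result of \citet[Theorem 3]{MM} is a pointwise central limit theorem for subsamples of size $s\asymp n^\mu$ and leaves of size $k\asymp s^\eta$, with $\mu,\eta\in(0,1)$. They regard growing leaves as unavoidable: each tree inverts its own Gram matrix, and they argue that the forest can converge only if every tree does. Yet forests are normally run with small leaves, and the choice $k=s^{1/6}$ in their simulations gives $k\approx3$.

Small leaves do cause a difficulty, but it is one of integrability. By honesty, the noise in a leaf fit has conditional mean zero however inaccurate the Gram matrix is. With $d$ Gaussian regressors and $m$ observations, however, that noise has tail index $m-d+1$. It has no mean when $m=d$ and no variance when $m=d+1$. Moreover, $k$ controls the number of observations used to place the splits. The number $m$ used for the fit is random, so these cases have positive probability for every $k$. The usual theory of forests starts from the variance of a tree and therefore does not apply.

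\subsection{Main contributions and comparison to the literature}

Our results improve the theorem of \citet{MM} in three directions. First, Theorem \ref{thm:clt} gives asymptotic normality for all $1\le k=o(s)$ once the trees with $m\le d$ are discarded, so consistency of the trees is not needed. It also gives the order of the variance, a sufficient number of trees and a consistent covariance estimator. Second, Theorems \ref{thm:cauchy} and \ref{thm:threshold} give the limit law of the original estimator at every leaf size and characterize when it is normal. Third, Theorem \ref{thm:many} lets $d$ grow in proportion to $k$.

Two qualifications apply to this comparison. We ask more of the conditional moments of the error than \citet{MM} do, although we drop their smoothness conditions on the conditional moments of the regressors. Also, centering at the true coefficient requires an undersmoothing condition that is stricter than theirs. Remark \ref{rem:range} shows that their range of exponents is too wide, so some such correction is unavoidable.

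Central limit theorems for forests of leaf means go back to \citet{MH}, \citet{WA} and \citet{Peng}, who work with square-integrable trees. The high-dimensional linearization of \citet{RS} assumes sub-exponential trees. Generalized random forests \citep{ATW} and local linear forests \citep{FTAW} allow bounded leaves, but they pool the trees before solving a single problem of fixed dimension, and so never invert a leaf Gram matrix. \citet{ZJB} fit polynomials inside growing leaves and obtain rates of convergence. More recently, \citet{BL} proved consistency results for honest forests, and \citet{BP} obtained minimax rates for forests of inconsistent trees under sub-Gaussian noise; neither has regressors in the leaves. We know of no earlier limit law for averaged leafwise OLS with continuous regressors and bounded or logarithmic leaves.

Several tools are borrowed. Linearization by the H\'ajek projection follows \citet{Hoeffding} and \citet{WA}. The hyperbolic region behind our variance lower bound comes from the potential nearest neighbors of \citet{LJ}, and the eigenvalue bound for many regressors is the small-ball argument of \citet{KM}. For U-statistics of fixed order, normal limits with infinite-variance kernels are treated in \citet{KB}, and stable limits in \citet{HW} and \citet{DDMS}. Here the order diverges and the weight of each exact fit depends on the other responses. We deal with this through a differential equation for the characteristic function, in the manner of \citet{Tikhomirov}.

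\subsection{Outline of the Paper}

Section \ref{S:Setup} introduces the model and the estimators. Section \ref{S:Main} states the results and Section \ref{S:Conclusions} concludes. The theorems are proved in Appendix \ref{A:Proofs}, using lemmas collected in Appendix \ref{A:Lemmas}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\lmin$ for the smallest eigenvalue, and $\log$ for the natural logarithm. The letters $c,C$ denote positive constants, and $\ell_n$ denotes a sequence of the form $C(\log n)^C$. All three may change at each occurrence, and inequalities are meant for large $n$.

A sequence $r_n\ge0$ is \emph{negligible} if $r_n(\log n)^C\to0$ for every $C$. Negative powers of $n$ are negligible, as are positive powers of negligible sequences. We write $A_n\lesssim_\P x_n$ for $A_n=O_\P(x_n)$, and $A_n=\op(x_n)$ if $A_n\lesssim_\P r_nx_n$ for some negligible $r_n$.

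\section{Setup}\label{S:Setup}

Let $Y\in\R$, $\bs X\in\R^d$ and $\bs Z\in[0,1]^{d_Z}$. Fix a test point $\bs z\in[0,1]^{d_Z}$ and a constant $C_0$. The dimension $d$ is fixed except in Section \ref{S:Many}.

\begin{assumption}[Conditional Linear Model]\label{ass:model}
$Y=\bs X^\T\bs\beta(\bs Z)+\epsilon$, where $\E[\epsilon|\bs X,\bs Z]=0$ and $\bs\beta$ is $C_0$-Lipschitz.
\end{assumption}

Write $V_i=(\bs X_i,\bs Z_i,\epsilon_i)$, $i\in[n]$, for the observations. A tree is generated by $\omega=(i_1,\dots,i_s,\zeta)$, independent of the data. Here $(i_1,\dots,i_s)$ is a uniform ordered sample without replacement from $[n]$, and $\zeta$ is an independent randomization. The first $\lfloor s/2\rfloor$ indices form the estimation half $\cA$, the rest form the splitting half $\cB$, and $\cS:=\cA\cup\cB$. The tree is grown on $\cB$, and $R$ denotes its leaf containing $\bs z$. Put
\[
\cI:=\{i\in\cA:\bs Z_i\in R\},\qquad m:=|\cI|,\qquad \bs S:=\sum_{i\in\cI}\bs X_i\bs X_i^\T,\qquad \widehat{\bs\beta}:=\bs S^{-1}\sum_{i\in\cI}\bs X_iY_i .
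\]
Since $\bs S$ can be singular, one must say which trees enter the average. We consider three choices for the indicator $J$ that a tree is kept:
\[
J^0:=\1\{\lmin(\bs S)>0\},\qquad J^+:=J^0\,\1\{m\ge d+1\},\qquad J^\tau:=\1\{m\ge1,\ \lmin(\bs S)\ge\tau m\}.
\]
The rule $J^0$ keeps every tree whose fit is defined, and we call the result the \emph{original forest}. The rule $J^+$ also discards the \emph{saturated} leaves, those with $m=d$.

Draw $B$ independent copies of $\omega$ and mark the associated quantities with a subscript $b$. With $\bs c_i:=J\,\1\{i\in\cI\}\bs S^{-1}\bs X_i$, the forest is
\[
\bbar:=\frac{\sum_bJ_b\widehat{\bs\beta}_b}{\sum_bJ_b}=\sum_{i=1}^n\bs W_iY_i,\qquad \bs W_i:=\frac{\sum_b\bs c_{i,b}}{\sum_bJ_b}.
\]
Terms with $J=0$ are zero, and $\bs W_i:=\bs0$ if no tree is kept. Otherwise $\sum_i\bs W_i\bs X_i^\T=\bs I_d$. We define the locally averaged coefficient and the sandwich covariance estimator by
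\[
\btil:=\sum_{i=1}^n\bs W_i\bs X_i^\T\bs\beta(\bs Z_i),\qquad
\widehat{\bs\Sigma}:=\sum_{i=1}^n(Y_i-\bs X_i^\T\bbar)^2\,\bs W_i\bs W_i^\T .
\]

\section{Main Results}\label{S:Main}

\subsection{Estimation}

\begin{assumption}\label{ass:main}
The following conditions hold.
\begin{enumerate}
\item[(a)] (Sampling) $V_1,\dots,V_n$ are independent copies of $(\bs X,\bs Z,\epsilon)$.
\item[(b)] (Density) The law $P_Z$ of $\bs Z$ has a density $f$ with $0<\underline f\le f\le\overline f<\infty$.
\item[(c)] (Regressors) $\E[(\bs u^\T\bs X)^2|\bs Z]\ge1/C_0$ and $\E[(\bs u^\T\bs X)^4|\bs Z]\le C_0$ for all unit vectors $\bs u$.
\item[(d)] (Errors) $\E[\epsilon^2|\bs X,\bs Z]\ge1/C_0$ and $\E[\epsilon^4|\bs X,\bs Z]\le C_0$.
\item[(e)] (Trees) $R\subseteq[0,1]^{d_Z}$ is an axis-aligned rectangle containing $\bs z$. It is a measurable function of $\zeta$ and the ordered observations in $\cB$, and it contains between $k$ and $2k-1$ of the points $\bs Z_i$, $i\in\cB$.
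\item[(f)] (Tuning) $s\ge n^{1/C_0}$ and $1\le k=o(s)$, and both $s/n$ and $n/(sB)$ are negligible.
\end{enumerate}
\end{assumption}

Part (e) covers Algorithm 1 of \citet{MM} and puts no restriction on the splitting criterion. Part (f) holds if $s\asymp n^\mu$, $k\asymp s^\eta$ and $B\ge(n/s)^{1+\delta}$, for any $\mu\in(0,1)$, $\eta\in[0,1)$ and $\delta>0$. The next condition expresses that the nonconstant regressors are continuous.

\begin{assumption}[Continuous Design]\label{ass:cont}
For $r\in\{1,2\}$, every orthogonal projection $\bs\Pi$ of rank $r$ on $\R^d$ and all $t>0$, we have $\P(\|\bs\Pi\bs X\|\le t(1+\|\bs X\|)\,|\,\bs Z)\le C_0t^r$.
\end{assumption}

\begin{example}
Assumption \ref{ass:cont} holds if $\bs X=\bs X'$ or $\bs X=(1,\bs X')$, where $\bs X'$ has a conditional density given $\bs Z$ bounded by $Ce^{-c\|\bs x\|}$. Indeed, when $h\le\|\bs X\|<h+1$, the event confines $\bs X$ to $\{\|\bs x\|\le h+1,\ \|\bs\Pi\bs x\|\le t(h+2)\}$, a set of volume at most $C(h+2)^dt^r$. Its slice $\{x_1=1\}$ obeys the same bound, because the multiples of the slice by factors in $[1,2]$ lie in the set dilated by $2$. Summing over $h=0,1,\dots$ gives the claim.
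\end{example}

Define
\[
q:=\E[J],\quad \bs\phi_i:=\E[\bs c_i|\bs X_i,\bs Z_i],\quad \bs\Sigma_n:=\frac{n}{q^2}\E[\epsilon_1^2\bs\phi_1\bs\phi_1^\T],\quad v_n:=\frac{s}{nk},\quad D_n:=\E[\diam R].
\]

\begin{theorem}[Asymptotic Normality for Every Leaf Size]\label{thm:clt}
Let Assumptions \ref{ass:model} and \ref{ass:main} hold. Suppose that either \textup{(i)} $J=J^+$ and Assumption \ref{ass:cont} holds, or \textup{(ii)} $J=J^\tau$ for a fixed $\tau\in(0,\tau_0]$, where $\tau_0>0$ depends only on $d$ and $C_0$. Then:
\begin{enumerate}
\item[(a)] The eigenvalues of $\bs\Sigma_n$ lie between $v_n/\ell_n$ and $\ell_nv_n$.
\item[(b)] $\bs\Sigma_n^{-1/2}(\bbar-\btil)\cd\mathsf N(0,\bs I_d)$ and $\|\btil-\bs\beta(\bs z)\|\lesssim_\P\ell_nD_n$.
\item[(c)] If $D_n^2/v_n$ is negligible, then $\bs\Sigma_n^{-1/2}\widehat{\bs\Sigma}\bs\Sigma_n^{-1/2}\cp\bs I_d$ and
\[
\widehat{\bs\Sigma}^{-1/2}\big(\bbar-\bs\beta(\bs z)\big)\cd\mathsf N(0,\bs I_d).
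\]
\end{enumerate}
\end{theorem}

Case (i) needs no tuning parameter, and case (ii) covers discrete and mixed regressors. To make the condition in (c) explicit, call the splits \emph{regular} if two conditions hold. Each child receives at least a fraction $\alpha\in(0,1/2)$ of the $\cB$-points of its parent. Given the data and the earlier splits, each coordinate is chosen with probability at least $\pi_0/d_Z$, where $\pi_0\in(0,1]$. These are the conditions of \citet{MM}. Set
\[
\kappa:=\frac{(\underline f/\overline f)\,\alpha\pi_0}{d_Z\log(1/\alpha)}\quad\text{if }d_Z\ge2,\qquad \kappa:=1\quad\text{if }d_Z=1.
\]
Lemma \ref{lem:diam} gives $D_n\le\ell_n(k/s)^\kappa$, and hence the following.

\begin{corollary}
In the setting of Theorem \ref{thm:clt}, let the splits be regular, $s\asymp n^\mu$ and $k\asymp s^\eta$, with $\mu<1$, $\eta\ge0$ and $\mu(1-\eta)>1/(1+2\kappa)$. Then the conclusions of part (c) hold, and $\|\bbar-\bs\beta(\bs z)\|\lesssim_\P\ell_n\,n^{-\{1-\mu(1-\eta)\}/2}$.
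\end{corollary}

\begin{remark}\label{rem:range}
\citet{MM} center at $\bs\beta(\bs z)$ whenever $\mu(1-\eta)>(\pi_0K/d_Z+1/K)^{-1}$, where $K=\log(1-\alpha)/\log\alpha$. For $\alpha\le0.2$ this bound is below $0.14$. However, no such result can hold when $\mu(1-\eta)<d_Z/(d_Z+2)$.

To see this, take $X\equiv1$, $\bs Z$ uniform, $\epsilon$ independent standard normal, $\beta(\cdot)=\|\cdot-\bs z\|$, $\eta>0$ and $B=n$. By Lemma \ref{lem:leaf}(b) and Chernoff's bound, with probability tending to one every tree has $m\ge ck$, while fewer than $ck/2$ of its estimation points lie within $c'(k/s)^{1/d_Z}$ of $\bs z$, for a small $c'>0$. Thus $\widetilde\beta-\beta(\bs z)\ge c'(k/s)^{1/d_Z}/2$ for the original forest. This dominates the noise, which is $O_\P(\ell_n\sqrt{v_n})$ by Theorem \ref{thm:many}. So $\P(\overline\beta>\beta(\bs z))\to1$, which rules out a centered normal limit. In particular, the exponent $1/3$ in the corollary is sharp for $d_Z=1$. Part (b) of Theorem \ref{thm:clt} holds for all exponents.
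\end{remark}

\subsection{Limit law of the original forest}

Write $\bbar^0$ and $\bbar^+$ for the forests with rules $J^0$ and $J^+$. In this subsection $q$ and $\bs\Sigma_n$ refer to $J^+$. Under Assumption \ref{ass:cont} we have $q=\P(m>d)$, and the two forests differ only through the saturated leaves, whose probability is
\[
p:=\P(m=d).
\]

Fix $j\in[d]$ and consider the square matrix with rows $\bs X_1^\T,\dots,\bs X_d^\T$. Let $\bs\nu$ be a unit vector orthogonal to all its columns but the $j$th, chosen as a measurable function of those columns ($\nu=1$ if $d=1$). Put
\[
T:=\sum_{i=1}^d\nu_iX_{ij},\qquad U:=\sum_{i=1}^d\nu_i\epsilon_i .
\]
The noise in the $j$th coefficient of the exact fit to these $d$ observations equals $U/T$.

\begin{assumption}[Exact Fits]\label{ass:exact}
Given $(\bs Z_1,\dots,\bs Z_d,U)$, the variable $T$ has a density $g$ that is bounded by $C_0$ and $C_0$-Lipschitz. Moreover,
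\[
\gamma(\bs Z_1,\dots,\bs Z_d):=\pi\,\E\big[|U|\,g(0)\,\big|\,\bs Z_1,\dots,\bs Z_d\big]\ge1/C_0 .
\]
\end{assumption}

The function $\gamma$ is bounded. It is also symmetric, being the limit of $\frac{\pi}{2t}\E[|U|\1\{|T|\le t\}|\bs Z_1,\dots,\bs Z_d]$ as $t\downarrow0$.

\begin{example}
Suppose that, given $\bs Z$, the nonconstant regressors are independent of $\epsilon$ and Gaussian, with bounded mean and with covariance eigenvalues bounded away from zero and infinity. For any slope $j$, given the other columns, the errors and the $\bs Z_i$, the variable $T$ is Gaussian with bounded mean and variance of order one. Also $\E[|U|\,|\,\bs Z_1,\dots,\bs Z_d]\ge c$ by Assumption \ref{ass:main}(d). So Assumption \ref{ass:exact} holds. It also holds for the slope in the Monte Carlo design of \citet{MM}, with an intercept, one uniform regressor and $\mathsf N(0,1/4)$ errors. There $T$ is triangular and $\gamma=\sqrt\pi$.
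\end{example}

Let $\sigma_n^2$ be the $j$th diagonal entry of $\bs\Sigma_n$, and let $\gamma_n:=\E[\gamma(\bs Z_{\cI})|m=d]\in[c,C]$, where $\bs Z_\cI:=(\bs Z_i)_{i\in\cI}$.

\begin{theorem}[Gaussian--Cauchy Law]\label{thm:cauchy}
Let Assumptions \ref{ass:model}--\ref{ass:exact} hold and let $D_n^2/v_n$ be negligible. Let $\mathsf N$ and $\mathsf C$ be independent standard normal and standard Cauchy variables. Then
\[
\sup_{x\in\R}\left|\P\big(\overline\beta^0_j-\beta_j(\bs z)\le x\big)-\P\left(\frac{q\sigma_n\mathsf N+p\gamma_n\mathsf C}{p+q}\le x\right)\right|\to0 .
\]
In particular, $\overline\beta^0_j$ is asymptotically standard normal under some deterministic centering and scaling if and only if $p/(q\sigma_n)\to0$.
\end{theorem}

Saturated leaves must therefore be rarer than the standard error. The next theorem translates this into leaf sizes.

\begin{theorem}[Leaf-Size Threshold]\label{thm:threshold}
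Let Assumptions \ref{ass:model}--\ref{ass:cont} hold, let $D_n^2/v_n$ be negligible, and fix $\delta\in(0,1/4)$.
\begin{enumerate}
\item[(a)] If $k\ge(\frac12+\delta)\log_2(n/s)$, then the conclusions of Theorem \ref{thm:clt}(c) hold for $\bbar^0$ and its sandwich estimator.
\item[(b)] If $k\le(\frac14-\delta)\log(n/s)$ and Assumption \ref{ass:exact} holds, then $p/\sigma_n\to\infty$ and
\[
\frac{p+q}{p\gamma_n}\big(\overline\beta^0_j-\beta_j(\bs z)\big)\cd\mathsf C .
\]
For bounded $k$, the scale $p\gamma_n/(p+q)$ is at least $1/\ell_n$.
\end{enumerate}
\end{theorem}

With bounded leaves, the original forest thus converges at best logarithmically. The same trees give a Gaussian limit at rate $\sqrt{s/n}$, up to logarithms, once the saturated ones are dropped.

\begin{remark}
The constant $\frac12$ in (a) cannot be lowered over the class of regular splitting rules. Take $d_Z=1$, $z=0$, $|\cB|=2^rk$ and median splits, so that $R$ runs from $0$ to the $k$th smallest point of $\cB$. The labels $\cA$ and $\cB$ appear in uniformly random order along the subsample. Hence $p\sim\binom{k+d-1}{d}2^{-k-d}$ for $k=O(\log n)$. By Theorems \ref{thm:clt}(a) and \ref{thm:cauchy}, the limit is then Cauchy whenever $k\le(\frac12-\delta)\log_2(n/s)$.
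\end{remark}

\subsection{Extension to many regressors}\label{S:Many}

Now let $d$ and the law of the data depend on $n$, with $d_Z$, $C_0$, $\underline f$ and $\overline f$ fixed. No continuity of the regressors is assumed.

\begin{theorem}[Growing Dimension]\label{thm:many}
Let Assumptions \ref{ass:model} and \ref{ass:main} hold and take $J=J^0$. There is a constant $C_*$ such that the following holds if $k\ge C_*(d+\log(nB))$. For any deterministic unit vectors $\bs a=\bs a_n\in\R^d$, there are numbers $\sigma(\bs a)>0$ with $v_n/\ell_n\le\sigma(\bs a)^2\le\ell_nv_n$ such that
\[
\frac{\bs a^\T(\bbar-\btil)}{\sigma(\bs a)}\cd\mathsf N(0,1),\qquad \|\btil-\bs\beta(\bs z)\|\lesssim_\P\ell_nD_n .
\]
If also $D_n^2/v_n$ and $d^2v_n$ are negligible, then $\bs a^\T(\bbar-\bs\beta(\bs z))/(\bs a^\T\widehat{\bs\Sigma}\bs a)^{1/2}\cd\mathsf N(0,1)$.
\end{theorem}

Neither the variance bounds nor the bias bound depend on $d$.

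\section{Conclusions}\label{S:Conclusions}

Averaged leafwise least squares does not need large leaves or consistent trees. With continuous regressors it needs one residual degree of freedom in each leaf that is used. Saturated leaves add an independent Cauchy term whose scale is proportional to their frequency, and this term disappears only when the leaf size reaches order $\log(n/s)$. Discarding them restores Gaussian inference at no computational cost.

Some questions remain. Our results are pointwise and do not cover subsamples proportional to $n$. For the particular criterion that minimizes the residual sum of squares, we locate the transition in $k/\log(n/s)$ only within $[1/4,\,1/(2\log2)]$. By Theorem \ref{thm:cauchy}, finding its exact position amounts to finding the exponential rate of $\P(m=d)$ under that criterion.

\appendix

\section{Proofs}\label{A:Proofs}

Let $\cF$ be generated by $\omega$, the observations in $\cB$ and the set $\cI$. Honesty has two consequences that we use repeatedly. Given $\cF$, the $V_i$ with $i\in\cI$ are independent draws from the law of $V_1$ given $\bs Z_1\in R$. Also, $\bs c_i$ does not depend on $\epsilon_i$, so $\bs\phi_i=\E[\bs c_i|V_i]$.

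Negative powers of $m$ are read as zero when $m=0$. Put $G:=J\sqrt{m/\lmin(\bs S)}$, $\overline{\bs c}_i:=B^{-1}\sum_b\bs c_{i,b}$ and $\widehat q:=B^{-1}\sum_bJ_b$, so that $\bs W_i=\overline{\bs c}_i/\widehat q$. By the definition of $\bs c_i$,
\begin{equation}\label{eq:ols}
\sum_i\bs c_i\bs X_i^\T=J\bs I_d,\qquad \sum_i\bs c_i\bs c_i^\T=J\bs S^{-1}\preceq\frac{G^2}{m}\bs I_d .
\end{equation}
Let $H$ be the set in Lemma \ref{lem:leaf}(a), for a sufficiently large fixed exponent $A$.

\subsection{Proof of Theorem \ref{thm:clt}}

Steps 1--4 apply to any rule $J\le J^0$ that is a symmetric function of the regressors in the leaf and satisfies, for all unit vectors $\bs a$ and $i\in\cI$,
\begin{equation}\label{eq:P}
q\ge1/\ell_n,\qquad \E[G^2|\cF]\le\ell_n,\qquad \E\Big[\big(\E[\bs a^\T\bs c_i|\cF,V_i]\big)^4\Big|\cF\Big]\le\ell_nm^{-4}.
\end{equation}
Step 5 verifies \eqref{eq:P}. Until the last two paragraphs of Step 4, the constants do not otherwise depend on $d$. Fix unit vectors $\bs a=\bs a_n$. Write $c_i,\overline c_i,\phi_i$ for the inner products of $\bs a$ with $\bs c_i,\overline{\bs c}_i,\bs\phi_i$, and put $\sigma^2:=\bs a^\T\bs\Sigma_n\bs a$.

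\paragraph{Step 1: the variance.}
By \eqref{eq:ols}, \eqref{eq:P} and Lemma \ref{lem:leaf}(b), $\sum_i\E c_i^2\le\ell_n/k$. The weight $c_i$ vanishes unless $i\in\cS$, an event of probability $s/n$ that is independent of the data. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:second}
\phi_i^2\le\frac sn\E[c_i^2|V_i],\qquad \E[\overline c_i^2|\text{data}]\le\Big(\frac sn+\frac1B\Big)\E[c_i^2|\text{data}].
\end{equation}
Hence $\sigma^2\le\ell_nv_n$ and $\sum_i\E\overline c_i^2\le\ell_nv_n$.

For the lower bound, \eqref{eq:ols} gives $n\E[\phi_1\bs a^\T\bs X_1]=q$. The part of the left side coming from $\bs Z_1\notin H$ is at most
\[
\E\Big[\1\{R\not\subseteq H\}\,G\Big(\frac1m\sum_{i\in\cI}(\bs a^\T\bs X_i)^2\Big)^{1/2}\Big]\le\ell_n\P(R\not\subseteq H)\le q/2 .
\]
Thus $q/2\le Cn(\E\phi_1^2)^{1/2}P_Z(H)^{1/2}$, and so $\sigma^2\ge c/(nP_Z(H))\ge v_n/\ell_n$. This proves (a).

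\paragraph{Step 2: linearization and normality.}
The tree statistic $h:=\sum_ic_i\epsilon_i$ satisfies $\E h=0$, $\E h^2\le\ell_n/k$ and $\E[h|V_i]=\phi_i\epsilon_i$. The last identity holds because $\E[c_{i'}\epsilon_{i'}|V_i]=0$ for $i'\ne i$. By Lemma \ref{lem:U},
\[
\E\Big(\sum_i\overline c_i\epsilon_i-\sum_i\phi_i\epsilon_i\Big)^2\le\ell_nv_n\Big(\frac sn+\frac n{sB}\Big),\qquad \Var(\widehat q)\le\frac sn+\frac1B .
\]
Consequently $\widehat q/q=1+\op(1)$ and
\begin{equation}\label{eq:linear}
\widehat q\,\bs a^\T(\bbar-\btil)=\sum_i\overline c_i\epsilon_i=\sum_i\phi_i\epsilon_i+\op(\sqrt{v_n}).
\end{equation}
H\"older's inequality, again using the event $\{i\in\cS\}$, gives $\phi_i^4\le(s/n)^3\,\E[(\E[c_i|\cF,V_i])^4|V_i]$. Therefore
\begin{equation}\label{eq:fourth}
\sum_i\E[\phi_i^4\epsilon_i^4]\le\ell_n(s/n)^3\,\E[m^{-3}]\le\ell_nv_n^3 .
\end{equation}
The $\phi_i\epsilon_i$ are independent and centered, with total variance $q^2\sigma^2\ge v_n/\ell_n$. Their Lyapunov ratio is at most $\ell_nv_n\to0$, so $\bs a^\T(\bbar-\btil)/\sigma\cd\mathsf N(0,1)$.

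\paragraph{Step 3: the bias.}
Let $e_i:=\bs X_i^\T(\bs\beta(\bs Z_i)-\bs\beta(\bs z))$. Then $\E[e_i^2|\cF]\le C(\diam R)^2$ for $i\in\cI$. By \eqref{eq:ols}, both $\|\sum_i\bs c_ie_i\|$ and $\sum_i|c_ie_i|$ are at most $G(m^{-1}\sum_{i\in\cI}e_i^2)^{1/2}$, whose mean is at most $\ell_nD_n$. Since $\btil-\bs\beta(\bs z)=\sum_i\overline{\bs c}_ie_i/\widehat q$ when $\widehat q>0$, we obtain
\begin{equation}\label{eq:bias}
\|\btil-\bs\beta(\bs z)\|+\sum_i|\overline c_ie_i|\lesssim_\P\ell_nD_n .
\end{equation}

\paragraph{Step 4: the covariance estimator.}
Assume that $D_n^2/v_n$ is negligible. Lemma \ref{lem:U}, applied to each coordinate, and \eqref{eq:bias} give $\|\bbar-\bs\beta(\bs z)\|^2\lesssim_\P\ell_ndv_n$. Now $\widehat q\,(\bs a^\T\widehat{\bs\Sigma}\bs a)^{1/2}$ is the Euclidean norm of the vector in $\R^n$ with entries
\begin{equation}\label{eq:four}
\phi_i\epsilon_i+(\overline c_i-\phi_i)\epsilon_i+\overline c_ie_i-\overline c_i\bs X_i^\T\big(\bbar-\bs\beta(\bs z)\big).
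\end{equation}
By \eqref{eq:fourth} and Chebyshev's inequality, the first of these four vectors has squared norm $q^2\sigma^2+\op(v_n)$. We show that the other three have norm $\op(\sqrt{v_n})$. For the third this follows from \eqref{eq:bias}.

For the second, $\overline c_i-\E[c_i|\text{data}]$ has second moment at most $\E c_i^2/B$. Given $V_i$, the variable $\E[c_i|\text{data}]$ has mean $\phi_i$ and equals $s/n$ times a U-statistic of order $s-1$ in the other observations. The kernel of that U-statistic has second moment at most $(n/s)\E[c_i^2|V_i]$. By the proof of Lemma \ref{lem:U}, the conditional variance of $\E[c_i|\text{data}]$ is at most $(s/n)^2\E[c_i^2|V_i]$. Since $\overline c_i-\phi_i$ does not depend on $\epsilon_i$,
\[
\sum_i\E[(\overline c_i-\phi_i)^2\epsilon_i^2]\le C\Big(\frac{s^2}{n^2}+\frac1B\Big)\sum_i\E c_i^2\le\ell_nv_n\Big(\frac sn+\frac n{sB}\Big).
\]
For the fourth vector it suffices that
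\begin{equation}\label{eq:last}
d\sum_i\overline c_i^2\|\bs X_i\|^2=\op(1).
\end{equation}
Thus \eqref{eq:last} implies $\bs a^\T\widehat{\bs\Sigma}\bs a=\sigma^2+\op(v_n)$.

We now use that $d$ is fixed. The argument of Step 3, with $\|\bs X_i\|^2$ in place of $e_i$, gives $\sum_i|\overline c_i|\|\bs X_i\|^2\lesssim_\P\ell_n$. Step 1 gives $\max_i|\overline c_i|\lesssim_\P\ell_n\sqrt{v_n}$. Together these prove \eqref{eq:last}.

Taking $\bs a$ proportional to $\bs\Sigma_n^{-1/2}\bs u$ in Step 2, the Cram\'er--Wold device and \eqref{eq:bias} give (b). Polarization gives $\|\widehat{\bs\Sigma}-\bs\Sigma_n\|=\op(v_n)$. Since $\|\widehat{\bs\Sigma}^{1/2}-\bs\Sigma_n^{1/2}\|\le\|\widehat{\bs\Sigma}-\bs\Sigma_n\|^{1/2}$, part (c) follows from (a) and (b).

\paragraph{Step 5: the two rules.}
For $J^\tau$ we have $G^2\le1/\tau$ and $\|\bs c_i\|\le\|\bs X_i\|/(\tau m)$. Lemmas \ref{lem:leaf}(c) and \ref{lem:eig} give $q\ge1/\ell_n$. So \eqref{eq:P} holds.

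For $J^+$, apply Lemma \ref{lem:tail}(a) to the leaf, and to the leaf without observation $i$. For $t\ge1$ and $i\in\cI$ this gives
\begin{equation}\label{eq:tails}
\P(G>t|\cF)\le Ct^{-2},\qquad \P(G>t|\cF,V_i)\le Ct^{-\min(m-d,3)}\1\{m>d\}.
\end{equation}
Set $M:=n^{d+10}$ and $J':=J^+\1\{G\le M\}$, and mark the quantities for $J'$ with a prime. The first bound in \eqref{eq:tails} gives $\E[G'^2|\cF]\le C\log M$ and $q-q'\le CM^{-2}$, so $q'\ge1/\ell_n$ by Lemma \ref{lem:leaf}(c). Since $\|\bs c_i\|\le\min(G,\,G^2\|\bs X_i\|/m)$, the second bound shows that $\|\E[\bs c_i'|\cF,V_i]\|$ is at most $C\log M$ for all $m$, and at most $C\|\bs X_i\|/m$ for $m\ge d+3$. Thus $J'$ satisfies \eqref{eq:P}, and
\begin{equation}\label{eq:phi}
\|\bs\phi_i'\|\le\ell_n\,s/n .
\end{equation}

It remains to remove the truncation. Let $\cE$ be the event that $K_I\le n^{d+1}$ for all $d$-element sets $I\subseteq[n]$, with $K_I$ as in Lemma \ref{lem:tail}. That lemma gives $\P(\cE^c)\le C/n$. On $\cE$, every leaf with $m\ge d$ has $\lmin(\bs S)\ge n^{-2d-2}$. Hence $J'=J^+$ for all trees, however large $B$ is.

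Finally, put $\psi_t:=\P(G>t,\,1\in\cI\,|V_1)$. By \eqref{eq:tails}, $\psi_t\le C/t$ and $\E\psi_t\le C/t^2$, so $\|\psi_t\|_{L^2}\le Ct^{-3/2}$. Therefore
\[
\|\bs\phi_1-\bs\phi_1'\|_{L^2}\le M\|\psi_M\|_{L^2}+\int_M^\infty\|\psi_t\|_{L^2}\,dt\le CM^{-1/2}.
\]
As $v_n\ge1/n$, the matrix $\bs\Sigma_n$ is finite and $\|\bs\Sigma_n-\bs\Sigma_n'\|/v_n$ is negligible. All conclusions thus pass from $J'$ to $J^+$. \qed

\subsection{Proof of Theorem \ref{thm:cauchy}}

We keep $M$, $\cE$ and $\bs\phi_i'$ from Step 5 above. The letters $I,I'$ range over $d$-element subsets of $[n]$. Let $T_I,U_I$ be the variables $T,U$ computed from the observations in $I$, and define
\[
\xi_I:=\frac{U_I}{T_I}\1\{|T_I|>1/M\},\qquad w_I:=\frac{\#\{b:\cI_b=I\}}{Bp},\qquad \Gamma:=\sum_Iw_I\xi_I .
\]
Let $\cG_I$ be generated by $\omega_1,\dots,\omega_B$, by $\bs Z_I$, and by the observations outside $I$. The weight $w_I$ is $\cG_I$-measurable by honesty, and $\sum_I\E w_I=1$. Since $|T_I|$ is at least the smallest singular value of the design, we have $|T_I|\ge1/K_I$ and
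\begin{equation}\label{eq:xi}
|\xi_I|\le\min(K_I,M)\,\|\bs\epsilon_I\|,\qquad \E\big[(1+|\xi_I|)(1+\|\bs\epsilon_I\|)\,\big|\,\cG_I\big]\le C\log n .
\end{equation}
Also put $L_i:=\phi'_{ij}\epsilon_i/(q\sigma_n)$ and $L:=\sum_iL_i$. We have shown that $L\cd\mathsf N$.

\paragraph{Step 1: reduction.}
Let $\widehat p$ be the fraction of trees with $m=d$. In a saturated leaf, $\bs S^{-1}\bs X_i$ is a column of the inverse of the design matrix, so
\begin{equation}\label{eq:sat}
\|\bs S^{-1}\bs X_i\|(1+\|\bs X_i\|)\le K_{\cI}.
\end{equation}
On $\cE$, the bias term $\sum_{i\in\cI}\bs S^{-1}\bs X_ie_i$ of such a leaf therefore has norm at most $C\min(K_\cI,M)\diam R$. This bound has mean at most $\ell_nD_n$ over $\{m=d\}$. On $\cE$ no $\xi_I$ is truncated. Hence \eqref{eq:linear} and \eqref{eq:bias} give
\begin{equation}\label{eq:split}
(\widehat p+\widehat q)\big(\overline\beta^0_j-\beta_j(\bs z)\big)=q\sigma_n\big(L+o_\P(1)\big)+p\,\Gamma .
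\end{equation}
By Lemma \ref{lem:U}, $(\widehat p+\widehat q)/(p+q)\cp1$.

It suffices to prove the claim along subsequences on which $\gamma_n$ and $q\sigma_n/(q\sigma_n+p\gamma_n)$ converge, and on which $p\le q\sigma_n/(\log n)^2$ either always or never holds. In the first case the claim follows from $\E|\Gamma|\le C\log n$. In the second case $p\ge\sqrt{v_n}/\ell_n$. Lemma \ref{lem:leaf}(d) then forces $k\le C\log n$, so that
\begin{equation}\label{eq:regime}
sP_Z(H)\le\ell_n,\qquad \frac1{Bp}\le\frac s{np}\le\ell_n\sqrt{s/n},\qquad |L_i|\le\ell_n\sqrt{s/n}\,|\epsilon_i|,
\end{equation}
the last by \eqref{eq:phi}. We will prove that $(L,\Gamma/\gamma_n)\cd(\mathsf N,\mathsf C)$. Then \eqref{eq:split} and P\'olya's theorem give the first assertion. The second follows by convergence of types, because a convolution with a nondegenerate Cauchy law is never Gaussian.

\paragraph{Step 2: removing the trees that meet a given leaf.}
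Define
\[
\Delta_I:=\frac1{Bp}\sum_b\1\{m_b=d,\ \cI_b\ne I,\ \cS_b\cap I\ne\emptyset\}\,\xi_{\cI_b},\qquad \rho_I:=|\Delta_I|+\sum_{i\in I}|L_i| .
\]
The variable $\Gamma^I:=\Gamma-w_I\xi_I-\Delta_I$ involves only trees whose subsample avoids $I$. So it is $\cG_I$-measurable, as is $L^I:=\sum_{i\notin I}L_i$. We claim that
\begin{equation}\label{eq:claim}
\sum_I\E w_I^2\qquad\text{and}\qquad\sum_I\E\big[w_I(1+|\xi_I|)\rho_I\big]\qquad\text{are negligible.}
\end{equation}
The first sum is at most $1/(Bp)+p^{-2}\P(m_1=d,\ \cI_1\subseteq\cS_2)\le1/(Bp)+s/(np)$. The terms $L_i$ contribute at most $\ell_n\sqrt{s/n}$ to the second, by \eqref{eq:xi} and \eqref{eq:regime}.

Now expand $w_I$ and $\Delta_I$ as sums over trees. No tree contributes to both. So the terms $\Delta_I$ contribute at most $\Theta/p^2$, where
\[
\Theta:=\sum_{I\ne I'}\E\big[\1\{\cI_1=I,\ \cI_2=I',\ \cS_2\cap I\ne\emptyset\}(1+|\xi_I|)|\xi_{I'}|\big].
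\]
We have $(1+|\xi_I|)|\xi_{I'}|\le2M^2(1+\sum_{i\le n}\epsilon_i^2)$. By Cauchy--Schwarz, the event $R_1\cup R_2\not\subseteq H$ contributes at most $CM^2n^{1-A/2}\le n^{-2}$ to $\Theta$. We work on its complement. Lemma \ref{lem:tail}(b), \eqref{eq:xi} and $K_I\ge1$ give
\begin{equation}\label{eq:pair}
\E\big[(1+|\xi_I|)|\xi_{I'}|\,\big|\,\bs Z_{I\cup I'}\big]\le\ell_n\qquad(I\ne I').
\end{equation}

Fix $I\ne I'$ and let $r:=|I'\setminus I|\ge1$. The conditions on the second tree imply that $\bs Z_i\in H$ for $i\in I'\setminus I$. They also imply that $\cS_2$ contains $I'\setminus I$ and meets $I$. This last event depends only on $\omega_2$ and has probability at most $d(s/n)^{r+1}$. We replace the conditions on the second tree by these consequences and factor out that probability. We then split the remaining expectation in two.
\begin{itemize}
\item Suppose $\cS_1$ avoids $I'\setminus I$. The event $\{\cI_1=I,\ \cS_1\cap(I'\setminus I)=\emptyset\}$ is determined by $\omega_1$, $\bs Z_I$ and the observations outside $I\cup I'$. By \eqref{eq:pair}, this part is at most $\ell_n\P(\cI_1=I)P_Z(H)^r$.
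\item Suppose $\cS_1$ meets $I'\setminus I$. Replace $\{\cI_1=I\}$ by its consequences $I\subseteq\cS_1$ and $\bs Z_i\in H$ for $i\in I$. By \eqref{eq:pair}, this part is at most $\ell_n(s/n)^{d+1}P_Z(H)^{d+r}$.
\end{itemize}
For given $I$ and $r$ there are at most $2^dn^r$ sets $I'$. Summing and using $sP_Z(H)\le\ell_n$, we get
\[
\Theta\le\ell_n\frac sn\Big(p+\frac sn\Big)+n^{-2}.
\]
By \eqref{eq:regime}, $\Theta/p^2$ is negligible. This proves \eqref{eq:claim}.

\paragraph{Step 3: the differential equation.}
Fix $u\in\R$ and $t_0>0$. Let $F(t):=\E e^{\ii uL+\ii t\Gamma}$ and $Q_I:=e^{\ii uL^I+\ii t\Gamma^I}$. All $o(1)$ terms below are uniform in $t\in(0,t_0]$. By \eqref{eq:claim},
\[
F'(t)=\ii\sum_I\E\big[w_I\xi_Ie^{\ii uL+\ii t\Gamma}\big]=\ii\sum_I\E\big[w_IQ_I\,\xi_Ie^{\ii tw_I\xi_I}\big]+o(1).
\]
Condition on $\cG_I$ and apply Lemma \ref{lem:cf} with $x=tw_I$. This replaces $\xi_Ie^{\ii tw_I\xi_I}$ by $\ii\gamma(\bs Z_I)$, with total error at most
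\[
C\sum_I\E\Big[t^{1/2}w_I^{3/2}+(tM)^{-1/2}w_I^{1/2}\Big]\le C\Big(t\sum_I\E w_I^2\Big)^{1/2}+C\Big(\frac{n^d}{tM}\Big)^{1/2}=o(1)\,t^{-1/2}.
\]
Next replace $Q_I$ by $e^{\ii uL+\ii t\Gamma}$. This costs at most $C\sum_I\E[w_I(\rho_I+w_I|\xi_I|)]$, which is $o(1)$ by \eqref{eq:xi} and \eqref{eq:claim}. Finally, $\sum_Iw_I\gamma(\bs Z_I)$ is the average over trees of $\1\{m=d\}\gamma(\bs Z_\cI)/p$. It has mean $\gamma_n$ and, by Lemma \ref{lem:U}, variance at most $C(s/n+1/B)/p\to0$. Altogether,
\[
F'(t)=-\gamma_nF(t)+o(1)\,t^{-1/2}.
\]
Integrating gives $F(t)=e^{-\gamma_nt}F(0)+o(1)=e^{-\gamma_nt-u^2/2}+o(1)$. Negative $t$ follow by complex conjugation. L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:threshold}}

(a) By Lemma \ref{lem:leaf}(d), for small $\delta'>0$,
\[
p/\sqrt{v_n}\le\ell_n\sqrt k\,(2-\delta')^{-k}\sqrt{n/s}\le\ell_n(2-2\delta')^{-k}\sqrt{n/s}\le\ell_n(s/n)^c,
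\]
which is negligible. The weights of the original forest are $(\overline{\bs c}_i+\overline{\bs c}_i^{\,*})/(\widehat p+\widehat q)$. Here $\overline{\bs c}_i$ and $\widehat q$ refer to $J^+$, and $\overline{\bs c}_i^{\,*}$ comes from the saturated leaves. By \eqref{eq:sat} and Lemma \ref{lem:tail}(a), working on $\cE$,
\[
\sum_i\|\overline{\bs c}_i^{\,*}\|\big(|\epsilon_i|+\|\bs X_i\|\big)\lesssim_\P p\log n .
\]
Also $\widehat p\lesssim_\P p$. Hence $\bbar^0-\bbar^+=\op(\sqrt{v_n})$. The analysis of \eqref{eq:four} used the estimator in the residuals only through its rate, so it holds with $\bbar^0$ there. By the last display, adding the weights $\overline{\bs c}_i^{\,*}$ changes the norm of \eqref{eq:four} by $\op(\sqrt{v_n})$. Both conclusions follow.

(b) Lemma \ref{lem:leaf}(d) and Theorem \ref{thm:clt}(a) give
\[
p/\sigma_n\ge e^{-(2+\delta)k}\sqrt{n/s}\,/\ell_n\ge(n/s)^{\delta}/\ell_n\to\infty .
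\]
Now apply Theorem \ref{thm:cauchy}. For bounded $k$, the same lemma gives $p\ge1/\ell_n$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Take $\tau_1,C_1$ from Lemma \ref{lem:eig} and consider the rule $J:=\1\{m\ge C_1d+1,\ \lmin(\bs S)\ge\tau_1m\}$. If $C_*$ is large, Lemmas \ref{lem:leaf}(b) and \ref{lem:eig} give $\P(J=0)\le\ell_ne^{-ck}\le1/(nB)$. With probability tending to one, all $B$ trees then have $J=J^0=1$. So it suffices to treat $J$.

The first two conditions in \eqref{eq:P} are clear. For the third, let $m\ge C_1d+1$, $i\in\cI$ and $\bs S_{-i}:=\bs S-\bs X_i\bs X_i^\T$. If $\lmin(\bs S_{-i})\ge\tau_1(m-1)$, the Sherman--Morrison formula gives $|c_i|\le|\bs a^\T\bs S_{-i}^{-1}\bs X_i|$, and $\bs S_{-i}$ is independent of $\bs X_i$ given $\cF$. The complementary event has conditional probability at most $Ce^{-cm}$, and $|c_i|\le\tau_1^{-1/2}$ always. Hence $\E[c_i^4|\cF]\le Cm^{-4}$, and \eqref{eq:P} holds with constants free of $d$. Steps 1--3 of the proof of Theorem \ref{thm:clt} give the first assertions.

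Since $\E[\|\bs X_i\|^4|\cF]\le C_0d^2$ for $i\in\cI$, we also have $\sum_i\E[c_i^2\|\bs X_i\|^2]\le\ell_nd/k$. By \eqref{eq:second}, the left side of \eqref{eq:last} has mean at most $\ell_nd^2v_n$. Step 4 then gives the last assertion. \qed

\section{Auxiliary Lemmas and Proofs}\label{A:Lemmas}

\begin{lemma}[Leaf occupancy]\label{lem:leaf}
Under Assumption \ref{ass:main}:
\begin{enumerate}
\item[(a)] For each $A>0$ there is a nonrandom set $H$ with $P_Z(H)\le\ell_nk/s$ and $\P(R\not\subseteq H)\le n^{-A}$.
\item[(b)] $\P(m\le ck)\le\ell_ne^{-ck}$ for some $c>0$. Hence $\E[m^{-r}]\le\ell_nk^{-r}$ for $r=1,3$.
\item[(c)] For fixed $d$, $\P(m\ge d+1)\ge1/\ell_n$.
\item[(d)] For fixed $d$ and $\delta\in(0,1)$, $e^{-(2+\delta)k}/\ell_n\le\P(m=d)\le\ell_n(2-\delta)^{-k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N:=|\cB|$ and $\lambda:=NP_Z(R)$, and fix $\varepsilon\in(0,1/10]$. A rectangle containing $\bs z$ is described by the $2d_Z$ distances from $\bs z$ to its faces. Round these down and up to the grid $\{0\}\cup\{(1+\varepsilon')^{-i}:0\le i\le i_n\}$, where $i_n$ is the first index with $(1+\varepsilon')^{-i_n}\le n^{-2}$. This gives an open rectangle $R^-$ and a closed rectangle $R^+$ with $R^-\subseteq R\subseteq R^+$ and
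\[
\mathrm{vol}(R^+)\le(1+\varepsilon')^{d_Z}\mathrm{vol}(R^-)+Cn^{-2}.
\]
There are $\Lambda_n\le C(\log n)^{2d_Z}$ such pairs. By the density bounds, for small $\varepsilon'$ the numbers $\lambda^\pm:=NP_Z(R^\pm)$ satisfy $\lambda^+\le(1+\varepsilon)\lambda^-+s/n$.

We use union bounds over the pairs, together with Chernoff's bound in the following form. For a binomial variable $\Xi$, the quantity $\theta^{-y}e^{(\theta-1)\E\Xi}$ bounds $\P(\Xi\ge y)$ if $\theta\ge1$, and bounds $\P(\Xi\le y)$ if $0<\theta\le1$.

If $\lambda>x$, then $\lambda^-\ge(x-1)/(1+\varepsilon)$, while $R^-$ holds at most $2k$ points of $\cB$. If $\lambda\le x$, then $\lambda^+\le2x+s/n$, while $R^+$ holds at least one. Hence
\begin{equation}\label{eq:mass}
\P(\lambda>x)\le\Lambda_n(1-\varepsilon)^{-2k}e^{-\varepsilon(x-1)/(1+\varepsilon)},\qquad \P(\lambda\le x)\le\Lambda_n(2x+s/n).
\end{equation}
If $m\le y$, then $R^+$ holds at least $k$ points of $\cB$ and $R^-$ holds at most $y$ points of $\cA$. For a fixed pair these two counts are independent, and the second has mean at least $\lambda^--1$. Take $\theta=2/(1+\varepsilon)$ for the first and $\theta=\varepsilon$ for the second. The terms in $\lambda^-$ cancel, leaving
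\begin{equation}\label{eq:count}
\P(m\le y)\le e^2\Lambda_n\,\varepsilon^{-y}\Big(\frac{1+\varepsilon}2\Big)^k .
\end{equation}
This proves (b) and the upper bound in (d).

By \eqref{eq:mass}, $\mathrm{vol}(R)\le h_n:=C(k+\log n)/s$ with probability at least $1-n^{-A}$. On that event $R$ lies in
\[
H:=\Big\{\bs z'\in[0,1]^{d_Z}:\ \prod_l|z'_l-z_l|\le h_n\Big\},
\]
whose volume is at most $Ch_n(\log n)^{d_Z-1}$. This proves (a).

Given $R$, the count $m$ is binomial with parameters $\lfloor s/2\rfloor$ and $\lambda/N$. Put $x_0:=1/(16\Lambda_n)$ and $x_1:=(2+6\varepsilon)k+C_\varepsilon\log\log n$. For large $C_\varepsilon$, \eqref{eq:mass} gives $\P(x_0<\lambda\le x_1)\ge1/2$. On this event $\P(m\ge d+1|R)\ge cx_0^{d+1}$. Since $x_1=o(s)$, we also have $\P(m=d|R)\ge cx_0^de^{-(1+\varepsilon)x_1}$ there. This proves (c) and, for small $\varepsilon$, the lower bound in (d).
\end{proof}

The next lemma adapts the side-length calculations of \citet{WA} and \citet{DS}.

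\begin{lemma}[Leaf diameter]\label{lem:diam}
Under Assumption \ref{ass:main} and regular splits, $D_n\le\ell_n(k/s)^\kappa$.
\end{lemma}

\begin{proof}
For $d_Z=1$ the diameter is the volume, and Lemma \ref{lem:leaf}(a) applies. Let $d_Z\ge2$ and $\delta>0$. Apply Bernstein's inequality to the pairs $R^\pm$ above, with $\varepsilon$ small. With probability at least $1-1/n$, every rectangle $R'\ni\bs z$ that holds $y\ge C_\delta\log n$ points of $\cB$ satisfies $|NP_Z(R')/y-1|\le\delta$.

Let $t$ be the largest integer with $\alpha^tN\ge2k+C_\delta\log n$. The claim is trivial if $t\le0$. Otherwise the path to $\bs z$ has at least $t$ splits. On the event above, each of the first $t$ splits removes at least a fraction $\alpha':=1-(1-\alpha)(1+\delta)/(1-\delta)$ of the $P_Z$-mass of the node. It therefore removes at least a fraction $(\underline f/\overline f)\alpha'$ of the side being split. Conditioning successively on the chosen coordinates gives
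\[
D_n\le d_Z\big(1-(\underline f/\overline f)\alpha'\pi_0/d_Z\big)^t+d_Z/n .
\]
Since $1-x<e^{-x}$ for $x>0$, the bracket is at most $\alpha^\kappa$ when $\delta$ is small. Finally, $\alpha^t\le C(k+\log n)/s$.
\end{proof}

\begin{lemma}[Continuous designs]\label{lem:tail}
Let $d$ be fixed and let Assumption \ref{ass:cont} hold. Let $\bs X_1,\bs X_2,\dots$ be independent, each with a law that is a mixture of the conditional laws of $\bs X$ given $\bs Z$. Put $\bs X_i^\circ:=\bs X_i/(1+\|\bs X_i\|)$, and $K_I:=\lmin(\sum_{i\in I}\bs X_i^\circ\bs X_i^{\circ\T})^{-1/2}$ for $|I|=d$.
\begin{enumerate}
\item[(a)] For $m\ge d$ and $t\in(0,1]$, with $C$ independent of $m$,
\[
\P\Big(\lmin\Big(\sum_{i\le m}\bs X_i^\circ\bs X_i^{\circ\T}\Big)\le t^2m\Big)\le Ct^{\min(m-d+1,\,3)} .
\]
The same bound holds with $\bs X_i$ in place of $\bs X_i^\circ$. In particular, $\P(K_I>x)\le C/x$.
\item[(b)] For $I\ne I'$ and $M\ge2$, $\E[\min(K_I,M)\min(K_{I'},M)]\le C(\log M)^{2d}$.
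\end{enumerate}
\end{lemma}

\begin{proof}
(a) First let $m\le d+3$. The unit sphere has a $t$-net with at most $Ct^{-(d-1)}$ points. On the event in question, some point $\bs u$ of the net satisfies $|\bs u^\T\bs X_i^\circ|\le(\sqrt m+1)t$ for all $i\le m$. So the probability is at most $Ct^{m-d+1}$. For $m=d+3$ this gives $\E\lmin^{-3/2}\le C$.

For larger $m$, form $r=\lfloor m/(d+3)\rfloor$ disjoint blocks of size $d+3$. Superadditivity of $\lmin$ and Jensen's inequality give $\E(\lmin/r)^{-3/2}\le C$, and Markov's inequality applies. The bound for $\bs X_i$ follows from $\bs X_i\bs X_i^\T\succeq\bs X_i^\circ\bs X_i^{\circ\T}$.

(b) List the vectors $\bs X_i^\circ$ of each set with those of $I\cap I'$ first, in a common order. Let $h_l\le1$ be the distance of the $l$th vector of $I$ from the span of its predecessors. The determinant has absolute value $\prod_lh_l$, and all singular values are at most $\sqrt d$. Hence $\min(K_I,M)\le C\prod_l\min(h_l^{-1},M)$, and likewise for $I'$.

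Given the predecessors, $\P(h_l\le t)\le C_0t^2$ for $l<d$, and $\P(h_d\le t)\le C_0t$. Integrate the vectors out in reverse order, leaving the common ones for last. A vector outside $I\cap I'$ contributes one factor, with conditional mean at most $C\log M$. A common vector contributes a squared factor, but it has $l<d$, so the same bound holds.
\end{proof}

\begin{lemma}[General designs]\label{lem:eig}
Let $\bs X_1,\dots,\bs X_m$ be i.i.d.\ with $\E(\bs u^\T\bs X_1)^2\ge1/C_0$ and $\E(\bs u^\T\bs X_1)^4\le C_0$ for all unit $\bs u$, and let $\bs S$ be their Gram matrix. There are $\tau_1,c,C_1>0$ depending only on $C_0$ such that $\P(\lmin(\bs S)<\tau_1m)\le8e^{-cm}$ for $m\ge C_1d$. There are $\tau_0,c'>0$ depending only on $C_0$ and $d$ such that $\P(\lmin(\bs S)\ge\tau_0m)\ge c'$ for all $m\ge d$.
\end{lemma}

\begin{proof}
By the Paley--Zygmund inequality, $\P(|\bs u^\T\bs X_1|\ge c_1)\ge2c_2$ for all unit $\bs u$, with $c_1,c_2$ depending only on $C_0$. The sets $\{\bs x:|\bs u^\T\bs x|\ge c_1\}$ are unions of two half-spaces. For $m>d$, their shatter coefficient is therefore at most $(em/(d+1))^{2d+2}$. By the Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL}, the probability that one of their empirical frequencies deviates from its mean by more than $c_2$ is at most $8(em/(d+1))^{2d+2}e^{-mc_2^2/32}$. Otherwise $\lmin(\bs S)\ge c_1^2c_2m$. This gives the first claim.

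The second claim now needs proof only for bounded $m$. Choose $C_2$ with $\P(\|\bs X_1\|>C_2)\le c_2$. With probability at least $c_2^d$, each of the first $d$ vectors has norm at most $C_2$ and distance at least $c_1$ from the span of its predecessors. Then $\lmin(\bs S)\ge c_1^{2d}/(dC_2^2)^{d-1}$.
\end{proof}

\begin{lemma}[Averages over trees]\label{lem:U}
Let $h=h(V_{i_1},\dots,V_{i_s},\zeta)$ be square integrable, and let $\overline h$ be its average over the $B$ trees. Then $\Var(\overline h)\le(s/n+1/B)\E h^2$. If $\E h=0$, then
\[
\E\Big(\overline h-\sum_{i=1}^n\E[h|V_i]\Big)^2\le\Big(\frac{s^2}{n^2}+\frac1B\Big)\E h^2 .
\]
\end{lemma}

\begin{proof}
This is the standard argument of \citet{Hoeffding}. The difference $\overline h-\E[h|\text{data}]$ is orthogonal to functions of the data and has second moment at most $\E h^2/B$. The variable $\E[h|\text{data}]$ is a U-statistic of order $s$ whose symmetric kernel has second moment at most $\E h^2$. If $\delta_r$ is the variance of the $r$th Hoeffding component of the kernel, then $\sum_{r\ge1}\binom sr\delta_r\le\E h^2$. The term of order $r$ in the U-statistic has variance $\binom sr^2\binom nr^{-1}\delta_r\le(s/n)^r\binom sr\delta_r$. These terms are orthogonal, and the first is $\sum_i(\E[h|V_i]-\E h)$.
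\end{proof}

\begin{lemma}[One exact fit]\label{lem:cf}
Under Assumptions \ref{ass:model}, \ref{ass:main} and \ref{ass:exact}, let $\xi:=(U/T)\1\{|T|>1/M\}$. For all $x>0$,
\[
\Big|\E\big[\xi e^{\ii x\xi}\,\big|\,\bs Z_1,\dots,\bs Z_d\big]-\ii\gamma(\bs Z_1,\dots,\bs Z_d)\Big|\le C\big(x^{1/2}+(xM)^{-1/2}\big).
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\bs Z_1,\dots,\bs Z_d$. Since $\bs\nu$ and $T$ are functions of the regressors, $\E\xi=0$ and $\E U^2\le C$. Therefore
\[
\E[\xi e^{\ii x\xi}]=\E\Big[U\int_{|y|>1/M}\frac{e^{\ii xU/y}-1}{y}\,g(y)\,dy\Big].
\]
We have $|g(y)-g(0)|\le C_0|y|^{1/2}$, and $\int\min(2,|v/y|)|y|^{-1/2}dy=C|v|^{1/2}$ for real $v$. So replacing $g(y)$ by $g(0)$ costs at most $Cx^{1/2}\E|U|^{3/2}\le Cx^{1/2}$.

After this replacement the integral converges absolutely, and its real part vanishes because that part of the integrand is odd. Substituting $x|U|/y$ in the imaginary part leaves
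\[
2\ii\,\E\big[|U|\,g(0)\Si(x|U|M)\big],\qquad \Si(v):=\int_0^v\frac{\sin y}y\,dy .
\]
The bound $|2\Si(v)-\pi|\le Cv^{-1/2}$, valid for all $v>0$, completes the proof.
\end{proof}

\end{document}
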